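\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\rhoS}{\rho^{\mathrm{S}}}
\newcommand{\rhoT}{\rho^{\mathrm{T}}}
\newcommand{\rhoSX}{\rhoS_{\calX}}
\newcommand{\rhoTX}{\rhoT_{\calX}}
\newcommand{\LK}{L_K}
\newcommand{\hLK}{\widehat{L}_K}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\frho}{f_\rho}
\newcommand{\flam}{f_\lambda}
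\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Misspecified Spectral Algorithms under Covariate Shift:\\
A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorems of Liu and Guo for
importance-weighted spectral algorithms, in which the regression function need
not belong to the reproducing kernel Hilbert space. One argument covers
truncated and untruncated weights, every source exponent up to the
qualification, and all the interpolation norms, under the original sample size
conditions. It uses a single concentration estimate, derived from Bernstein's
inequality, and a scalar inequality that replaces the usual theorems on
fractional powers of operators. The argument also gives a sharper bound: under
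the same moment condition, an unbounded density ratio costs at most a
logarithmic factor, with or without truncation. This answers a question of Liu
and Guo about the truncated estimator.
\end{abstract}

\section{Introduction}

A predictor is often trained on one population and used on another. Under
\emph{covariate shift}, the two populations share the conditional law of the
output and differ in the law of the input. Importance weighting
\cite{Shimodaira} corrects for this by multiplying each observation by the
density ratio. Liu and Guo \cite{LG} obtained convergence rates for weighted
spectral algorithms when the ratio may be unbounded and the model may be
misspecified. Our purpose is to derive their theorems by a much shorter route.

Let $\calX$ be a compact metric space. Let $\rhoS$ and $\rhoT$ be the source and
target distributions on $\calX\times\mathbb{R}$, with a common conditional law
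$\rho(y\mid x)$ and with density ratio
$w=\mathrm{d}\rhoTX/\mathrm{d}\rhoSX$. From an i.i.d.\ sample
$\{(x_i,y_i)\}_{i=1}^n$ of $\rhoS$ we wish to estimate
$\frho(x)=\int y\dd\rho(y\mid x)$. For a truncation level $D\in(0,\infty]$, put
$w_D=\min\{w,D\}$ and write
\[
  P\phi=\int\phi(x,y)\dd\rhoT,\qquad
  \hP\phi=\frac1n\sum_{i=1}^n w_D(x_i)\,\phi(x_i,y_i).
\]
Let $K$ be a Mercer kernel with $K(x,x)\le\kappa^2$, where $\kappa\ge1$. Let
$\calH$ be its reproducing kernel Hilbert space, which is separable, and let
$K_x=K(\cdot,x)$. The integral operator on $\calH$ and its empirical version are
\[
  \LK=P(K_x\otimes K_x),\qquad \hLK=\hP(K_x\otimes K_x),
\]
where $(h\otimes h)f=\inner{f,h}_{\calH}\,h$. The symbol $\LK$ also denotes the
operator $f\mapsto\int f(x)K_x\dd\rhoTX$ on $L^2=L^2(\calX,\rhoTX)$.

\begin{definition}[Filter functions]
Let $\calI$ be an interval with $[0,\kappa^2]\subseteq\calI\subseteq[0,\infty)$.
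Functions $g_\lambda\colon\calI\to[0,\infty)$, $\lambda>0$, form a filter of
qualification $\tau\ge1$ if there are constants $E,F$ such that, for all
$t\in\calI$,
\begin{equation}\label{eq:filter}
  t^\theta g_\lambda(t)\le E\lambda^{\theta-1}\quad(0\le\theta\le1),\qquad
  t^\theta|1-tg_\lambda(t)|\le F\lambda^\theta\quad(0\le\theta\le\tau).
\end{equation}
\end{definition}

Ridge regression, gradient flow and spectral cutoff are examples with
$\calI=[0,\infty)$. The weighted spectral algorithm is
\[
  \hf=g_\lambda(\hLK)\,\hP(yK_x),
\]
and $D=\infty$ gives ordinary importance weighting.

\begin{remark}\label{rem:domain}
The estimator is defined when the spectrum of $\hLK$ lies in $\calI$. As in
\cite{LG}, where $\calI=[0,\kappa^2]$, error bounds are asserted on an event of
the stated probability for those samples at which $\hf$ is defined.
Remark~\ref{rem:defined} shows that, for large $n$, this includes every sample
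in the event.
\end{remark}

The paper makes two contributions.
\begin{enumerate}
\item We deduce both main theorems of \cite{LG}
(Theorems~\ref{thm:iw} and~\ref{thm:trunc} below) from one bias--variance bound
(Theorem~\ref{thm:main}). Beyond the spectral theorem, the only result quoted in
the proof is Bernstein's inequality in Hilbert space.
\item We show that the moment exponent of the density ratio need not enter the
polynomial rate, and that the truncated estimator is nearly optimal for all
$2r>\alpha_0$, where $r$ is the source exponent and $\alpha_0$ is the embedding
index (Corollary~\ref{cor:log}).
\end{enumerate}

Section~\ref{sec:results} contains the assumptions and results, and
Section~\ref{sec:related} compares the argument with earlier ones. The proofs are
in Section~\ref{sec:proof}. The Appendix records two standard lemmas.

\section{Main Results}\label{sec:results}

We work under the assumptions of \cite{LG}. The first goes back to
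\cite{Gogolashvili}. Throughout, $\norm{\cdot}_\infty$ is the norm of
$L^\infty(\calX,\rhoTX)$.

\begin{assumption}[Moment of density ratio]\label{asp:ratio}
For some $p\in[1,\infty]$ and $L,\sigma>0$,
\[
  \norm{w^{m-1}}_{L^p(\calX,\rhoTX)}\le\tfrac12\,m!\,L^{m-2}\sigma^2,
  \qquad m=2,3,\dots
\]
\end{assumption}

Let $t_1\ge t_2\ge\cdots$ be the positive eigenvalues of $\LK$, with
$L^2$-orthonormal eigenfunctions $e_j\in\calH$. Then $\sum_jt_j\le\kappa^2$. The
functions $t_j^{1/2}e_j$ are orthonormal in $\calH$, and their orthogonal
complement is $\ker\LK$, whose elements vanish $\rhoTX$-a.e. For $\gamma\ge0$,
the interpolation space $[\calH]^\gamma$ consists of the series
$f=\sum_jf_je_j$ with
\[
  \norm{f}_\gamma^2=\sum_jt_j^{-\gamma}f_j^2<\infty .
\]
Thus $\gamma=0$ corresponds to the $L^2$ norm and $\gamma=1$ to the $\calH$
norm.

\begin{assumption}[Source condition]\label{asp:source}
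We have $\frho=\LK^ru_\rho$ for some $r\in(0,\tau]$ and $u_\rho\in L^2$, and
$|y|\le G$ holds $\rhoT$-a.e.
\end{assumption}

In \cite{LG} the assumption displays $\norm{\frho}_\infty\le G$. The bound
$|y|\le G$ is stated immediately after it and is used in the proofs there, so we
list it explicitly. Exponents $r<1/2$ allow $\frho\notin\calH$.

\begin{assumption}[Eigenvalue decay rate]\label{asp:eigen}
For some $\beta>1$ and $c,C>0$, we have $cj^{-\beta}\le t_j\le Cj^{-\beta}$ for
all $j\ge1$.
\end{assumption}

We use the lower bound only in Remark~\ref{rem:defined}. The upper bound gives
\[
  \calN(\lambda):=\sum_j\frac{t_j}{t_j+\lambda}
  \le\int_0^\infty\frac{C\dd v}{C+\lambda v^\beta}
  =\lambda^{-1/\beta}\int_0^\infty\frac{C\dd v}{C+v^\beta}.
\]
Let $C_{\calN}$ be any constant with
$\calN(\lambda)\le C_{\calN}\lambda^{-1/\beta}$ for $0<\lambda\le1$. Finally, let
$M_\alpha$ be the norm of the embedding $[\calH]^\alpha\hookrightarrow L^\infty$.
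We always have $M_1\le\kappa$, and if $M_\alpha$ is finite then so is
$M_{\alpha'}$ for $\alpha'>\alpha$.

\begin{assumption}[Embedding index]\label{asp:embed}
The index $\alpha_0=\inf\{\alpha\in[1/\beta,1]:M_\alpha<\infty\}$ is less
than $1$.
\end{assumption}

From now on $\delta\in(0,1)$ and $\ell=\log(6/\delta)$. The notation $\lesssim$
hides a constant that depends on the fixed parameters but not on $n$, $\lambda$,
$\delta$ or $D$. Here are the two theorems to be proved.

\begin{theorem}[Liu and Guo \cite{LG}]\label{thm:iw}
Let Assumptions~\ref{asp:ratio}--\ref{asp:embed} hold and let $D=\infty$. Fix
$\epsilon>0$, with $\epsilon<2r-\alpha_0$ if $2r>\alpha_0$. Put
$\alpha_1=\alpha_0+\epsilon/2$ and $d(a)=1/\beta+(a-1/\beta)/p$, and take
\[
  \lambda=n^{-s},\qquad
  s=\bigl(\max\{2r,\alpha_0+\epsilon\}+d(\alpha_0+\epsilon)\bigr)^{-1}.
\]
If
\begin{equation}\label{eq:n1}
  n\ge\max\Bigl\{\bigl(16LM_{\alpha_1}^2\ell\bigr)^{\frac1{1-s\alpha_1}},\
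  \bigl(16\sigma M_{\alpha_1}^{1+1/p}C_{\calN}\,\ell\bigr)^{\frac2{1-s(\alpha_1+d(\alpha_1))}}\Bigr\},
\end{equation}
then with probability greater than $1-\delta$,
\begin{equation}\label{eq:rate}
  \norm{\hf-\frho}_\gamma\lesssim n^{-s(r-\gamma/2)}\log\frac6\delta,
  \qquad0\le\gamma\le\min\{2r,1\}.
\end{equation}
\end{theorem}

\begin{theorem}[Liu and Guo \cite{LG}]\label{thm:trunc}
Let Assumptions~\ref{asp:ratio}--\ref{asp:eigen} hold with $p<\infty$. Fix
$m\ge2$ and $\epsilon>0$, and take $D=n^\nu$ and $\lambda=n^{-s}$, where
\[
  \nu=\frac1{p(m-1)+1},\qquad
  s=\begin{cases}(1-\nu)/(2r+1/\beta),&2r>1,\\
  (1-\nu)/(1+\epsilon+1/\beta),&2r\le1.\end{cases}
\]
Then \eqref{eq:rate} holds with probability greater than $1-\delta$ whenever
\begin{equation}\label{eq:n2}
\begin{aligned}
  n\ge\max\Bigl\{&
  \bigl(2\kappa C_{\calN}^{1/2}(\tfrac12m!L^{m-2}\sigma^2)^{p/2}\bigr)^{\frac2{p(m-1)\nu-(1+1/\beta)s}},\\
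  &\bigl(32\kappa^2\ell\bigr)^{\frac1{1-\nu-s}},\
  \bigl(16\sqrt2\,\kappa C_{\calN}^{1/2}\ell\bigr)^{\frac2{1-\nu-(1+1/\beta)s}}\Bigr\}.
\end{aligned}
\end{equation}
\end{theorem}

Both follow from the next bound, in which the effect of the shift is to replace
the sample size $n$ by $n/\Lambda$, where
\[
  \Lambda=\begin{cases}\norm{w}_\infty,&p=\infty,\\
  2L(1+\log n),&p<\infty.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asp:ratio}--\ref{asp:eigen} hold, and fix $\alpha\in(0,1]$
with $M_\alpha<\infty$. There is a constant $c_0\in(0,1]$ with the following
property. If $0<\lambda\le1$, $\Lambda\le D\le\infty$ and
\begin{equation}\label{eq:V}
  V:=\sqrt{\frac{\Lambda}{n\lambda^{1/\beta}}}\,\log\frac6\delta
  \le c_0\lambda^{\alpha/2},
\end{equation}
then with probability at least $1-2\delta/3$,
\[
  \norm{\hf-\frho}_\gamma\lesssim\lambda^{-\gamma/2}(\lambda^r+V),
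  \qquad0\le\gamma\le\min\{2r,1\}.
\]
\end{theorem}

For $p<\infty$, a different choice of $\lambda$ improves on both
Theorem~\ref{thm:iw} and Theorem~\ref{thm:trunc}.

\begin{corollary}\label{cor:log}
Let Assumptions~\ref{asp:ratio}--\ref{asp:embed} hold and let
$\Lambda\le D\le\infty$. Fix $\theta\ge2r$ with $\theta>\alpha_0$, and take
$\lambda=(\Lambda/n)^{1/(\theta+1/\beta)}$. For each $\delta$ and all
sufficiently large $n$, with probability at least $1-\delta$,
\[
  \norm{\hf-\frho}_\gamma\lesssim
  \Bigl(\frac\Lambda n\Bigr)^{\frac{r-\gamma/2}{\theta+1/\beta}}\log\frac6\delta,
  \qquad0\le\gamma\le\min\{2r,1\}.
\]
\end{corollary}

When $2r>\alpha_0$ we may take $\theta=2r$. Up to a power of $\log n$, the
resulting rate is the minimax rate of the problem without shift
\cite{FS,ZLL}.

\section{Related Work and Discussion}\label{sec:related}

The operator approach used here was developed for ridge regression by Caponnetto
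and De Vito \cite{CDV}, and for general filters in \cite{BPR,BM,LRRC}. Fischer and
Steinwart \cite{FS} used the embedding property to obtain rates in interpolation
norms, and Zhang, Li and Lin \cite{ZLL} extended this to spectral algorithms. We
take from this literature the splitting of the error into a noise term and a
filter residual, the normalization by $(\LK+\lambda I)^{-1/2}$, and the bounds
reproved in Lemma~\ref{lem:kernel}.

Under covariate shift, Gogolashvili et al.\ \cite{Gogolashvili} studied ridge
regression under Assumption~\ref{asp:ratio}, and Fan, Guo and Shi \cite{FGS}
treated spectral algorithms with $r\ge1/2$. Truncated weights appear in both
papers and in Ma, Pathak and Wainwright \cite{MPW}. Later work considers
estimated ratios with $r\ge1/2$ \cite{LFSG} and target shift \cite{LG2}. The
closest work is \cite{LG} itself, which contains the only earlier proof of
Theorems~\ref{thm:iw} and~\ref{thm:trunc} that we know. Our argument differs from
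it in three places.

\begin{itemize}
\item \emph{The filter residual.} In \cite{LG} the ranges $r<1/2$,
$1/2\le r\le1$ and $r>1$ need different decompositions. The second uses the
Cordes inequality. The third uses a perturbation theorem for operator powers and
an additional concentration bound for $\norm{\hLK-\LK}$.
Proposition~\ref{pro:power} replaces all of this. Bernstein's inequality already
controls the relative error of $\hLK$ in Hilbert--Schmidt norm, and in that norm
operators can be compared entry by entry.

\item \emph{The weights.} For every $p$, Assumption~\ref{asp:ratio} makes $w$
sub-exponential, so weights above $\Lambda$ contribute only a term of order
$1/n$. Hence one estimate (Proposition~\ref{pro:conc}) serves for operators and
vectors, and for all $D\ge\Lambda$. It compares $\hP$ directly with $P$. The
truncated population operator of \cite{LG}, and the second proof built on it,
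are not needed.

\item \emph{The comparison function.} We compare $\hf$ with a partial sum of the
eigenexpansion of $\frho$ instead of $g_\lambda(\LK)\LK\frho$. Its properties can
be read off from the coefficients, whatever the order of $2r$ and $\alpha_0$.
\end{itemize}

Each device has a history. Comparing matrix entries in two eigenbases is the
classical way to prove Lipschitz estimates in Hilbert--Schmidt norm; see
Kittaneh \cite{Kittaneh}. Such estimates have been applied to the absolute error
$\hLK-\LK$ in learning theory, for example in \cite{LRRC}. The distance
$|a-b|/\sqrt{ab}$ behind Proposition~\ref{pro:power} is familiar from relative
perturbation theory \cite{Li}, and Kim et al.\ \cite{Kim} have recently analyzed
spectral filters in linear regression with the related tool of Schur multipliers.
Spectral partial sums, and cutting a sub-exponential variable at a logarithmic
level, are standard. What we add is the observation that together they reduce
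both theorems to one concentration estimate. Table~\ref{tab:compare} summarizes
the effect.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the proofs of Theorems~\ref{thm:iw}
and~\ref{thm:trunc}}\label{tab:compare}
\medskip
\begin{tabular}{lcc}
\toprule
&\textbf{Liu and Guo \cite{LG}}&\textbf{This paper}\\
\midrule
Bernstein's inequality in Hilbert space&\checkmark&\checkmark\\
Cordes inequality&\checkmark&\\
Operator-norm perturbation of fractional powers&\checkmark&\\
Eigenfunction formula for $M_\alpha$&\checkmark&\\
Concentration estimates derived&6&1, used twice\\
Separate bounds on the filter residual&3 per theorem&1\\
Propositions and lemmas&21&6\\
\bottomrule
\end{tabular}
\end{table}

Liu and Guo \cite[Section~3]{LG} ask whether the range $2r>1$, in which their
truncated estimator is nearly optimal, can be enlarged to $2r>\alpha_0$. Since
$n^\nu\ge\Lambda$ for large $n$, Corollary~\ref{cor:log} shows that it can. We do
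not address their separate conjecture that bounded weights allow the range
$2r>\alpha_0-1/\beta$.

\section{Proof of Main Theorems}\label{sec:proof}

We first prove Theorem~\ref{thm:main}. The other results then follow by
substituting the parameters.

\subsection{Proof of Theorem~\ref{thm:main}}

The hypotheses of Theorem~\ref{thm:main} are in force throughout this subsection.
The constant $c_0\le1$ is chosen in the proof of Proposition~\ref{pro:est}, and
no implicit constant depends on it. Set
\[
  A=\hLK+\lambda I,\qquad B=\LK+\lambda I,\qquad k_x=B^{-1/2}K_x,\qquad
  \flam=\sum_{j:\,t_j\ge\lambda}t_j^ru_je_j\in\calH,
\]
where $u_j=\inner{u_\rho,e_j}_{L^2}$. We split the error as
\[
  \norm{\hf-\frho}_\gamma\le
  \underbrace{\norm{\hf-\flam}_\gamma}_{\text{estimation error}}
  +\underbrace{\norm{\flam-\frho}_\gamma}_{\text{approximation error}}.
\]
Theorem~\ref{thm:main} follows by adding the bounds of the next two
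propositions.

\begin{proposition}\label{pro:approx}
For $0\le\gamma\le2r$,
\[
  \norm{\flam-\frho}_\gamma\lesssim\lambda^{r-\gamma/2},\qquad
  \norm{\flam}_\infty\lesssim1+\lambda^{r-\alpha/2},\qquad
  \norm{B^{1/2-r}\flam}_{\calH}\lesssim1 .
\]
\end{proposition}

\begin{proof}
Each of $\norm{\flam-\frho}_\gamma$, $\norm{\flam}_\alpha$ and
$\norm{B^{1/2-r}\flam}_{\calH}$ has the form $(\sum_j\mu_j^2u_j^2)^{1/2}$. In the
first, the sum is over $t_j<\lambda$ and
$\mu_j=t_j^{r-\gamma/2}\le\lambda^{r-\gamma/2}$. In the other two it is over
$\lambda\le t_j\le\kappa^2$, and respectively
\[
  \mu_j=t_j^{r-\alpha/2}\le\kappa^{2r-\alpha}+\lambda^{r-\alpha/2},\qquad
  \mu_j=(1+\lambda/t_j)^{1/2-r}\le\sqrt2 .
\]
Finally, $\norm{\flam}_\infty\le M_\alpha\norm{\flam}_\alpha$.
\end{proof}

\begin{proposition}\label{pro:est}
With probability at least $1-2\delta/3$, we have
$\norm{\hf-\flam}_\gamma\lesssim\lambda^{-\gamma/2}(\lambda^r+V)$ for all
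$\gamma\in[0,1]$.
\end{proposition}

To prove this, let $\zeta=\hP\bigl((y-\flam(x))K_x\bigr)=\hP(yK_x)-\hLK\flam$, so
that
\[
  \hf-\flam=g_\lambda(\hLK)\,\zeta-\bigl(I-\hLK g_\lambda(\hLK)\bigr)\flam .
\]
Since $t+\lambda\le2\max\{t,\lambda\}$, condition \eqref{eq:filter} gives
$(t+\lambda)g_\lambda(t)\le2E$ and
$(t+\lambda)^r|1-tg_\lambda(t)|\le2^rF\lambda^r$. Therefore
\begin{equation}\label{eq:J}
  \norm{A^{1/2}(\hf-\flam)}_{\calH}\le
  2E\underbrace{\norm{A^{-1/2}\zeta}_{\calH}}_{J_1}
  +2^rF\underbrace{\lambda^r\norm{A^{1/2-r}\flam}_{\calH}}_{J_2}.
\end{equation}
We bound $J_1$ and $J_2$ with one probabilistic and one deterministic estimate.

\begin{proposition}\label{pro:conc}
Let $\phi$ be a measurable map into a separable Hilbert space, and suppose that
$\norm{\phi(x,y)}\le b\norm{k_x}_{\calH}$ holds $\rhoT$-a.e.\ for some $b>0$.
With probability at least $1-\delta/3$,
\[
  \norm{\hP\phi-P\phi}\lesssim bV,
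\]
where the constant does not depend on $\phi$ or $b$.
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{eq:tail}
  \int_{\{w>\Lambda\}}\ee^{w/\Lambda}\dd\rhoTX\lesssim\frac1n .
\end{equation}
If $p=\infty$, the domain is a null set. If $p<\infty$, then on the domain
$w/\Lambda+\log n\le(1+\log n)w/\Lambda=w/(2L)$, so the integrand is at most
$\ee^{w/(2L)}/n$. As the $L^1$ norm is at most the $L^p$ norm, expanding the
exponential and applying Assumption~\ref{asp:ratio} gives
\[
  \int\ee^{w/(2L)}\dd\rhoTX\le1+\frac{\sigma^2}{2L}\sum_{j\ge1}\frac{j+1}{2^j}
  =1+\frac{3\sigma^2}{2L}.
\]
This proves \eqref{eq:tail}.

By scaling, assume $b=1$. Lemma~\ref{lem:kernel} gives
$\norm{k_x}_{\calH}\le H:=M_\alpha\lambda^{-\alpha/2}$ a.e. By \eqref{eq:V} we
have $\Lambda/n\le V^2\le\lambda^\alpha$, so $H\le M_\alpha\sqrt{n/\Lambda}$. Note
also that $\Lambda\gtrsim1$. Splitting the next integral at $w=\Lambda$ and using
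Lemma~\ref{lem:kernel} and \eqref{eq:tail}, we get
\[
  S^2:=\int\ee^{w/\Lambda}\norm{k_x}_{\calH}^2\dd\rhoTX
  \lesssim\calN(\lambda)+\frac{H^2}n\lesssim\lambda^{-1/\beta}.
\]
Let $\xi=w_D(x)\phi(x,y)$ with $(x,y)\sim\rhoS$. Since $w_D\le w$ and
$w^{m-1}\le(m-1)!\,\Lambda^{m-1}\ee^{w/\Lambda}$,
\[
  \mathbb{E}\norm{\xi}^m\le\int w^{m-1}\norm{k_x}_{\calH}^m\dd\rhoTX
  \le\tfrac12\,m!\,(\Lambda H)^{m-2}\Lambda S^2,\qquad m\ge2 .
\]
Since $D\ge\Lambda$, we have $0\le w-w_D\le w\mathbf{1}_{\{w>\Lambda\}}$. Hence
$\norm{\mathbb{E}\xi-P\phi}\le H\rhoTX(w>\Lambda)\lesssim H/n$ by
\eqref{eq:tail}. Lemma~\ref{lem:bernstein} now gives, with probability at least
$1-\delta/3$,
\[
  \norm{\hP\phi-P\phi}\lesssim
  \Bigl(\frac{\Lambda H}n+S\sqrt{\frac\Lambda n}\Bigr)\ell
  \le(M_\alpha+S)\sqrt{\frac\Lambda n}\,\ell\lesssim V.\qedhere
\]
\end{proof}

\begin{proposition}\label{pro:power}
For every sample,
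\[
  \norm{A^{1/2-r}B^{r-1/2}-I}_{\HS}\lesssim
  (1+\lambda^{1-r})\,\norm{A^{-1/2}(B-A)B^{-1/2}}_{\HS}.
\]
\end{proposition}

\begin{proof}
The operators $\hLK$ and $\LK$ are compact and positive. So $\calH$ has
orthonormal bases $(\varphi_i)$ and $(\psi_j)$ with $A\varphi_i=a_i\varphi_i$ and
$B\psi_j=b_j\psi_j$. Fix $i,j$ and put $q=b_j/a_i$. Then
$0<q\le R:=(1+\kappa^2)/\lambda$, and
\begin{align*}
  \inner{\varphi_i,(A^{1/2-r}B^{r-1/2}-I)\psi_j}_{\calH}
  &=(q^r-q^{1/2})\,q^{-1/2}\inner{\varphi_i,\psi_j}_{\calH},\\
  \inner{\varphi_i,A^{-1/2}(B-A)B^{-1/2}\psi_j}_{\calH}
  &=(q-1)\,q^{-1/2}\inner{\varphi_i,\psi_j}_{\calH}.
\end{align*}
A power of $q$ with exponent in $(0,1]$ lies between $1$ and $q$, and for $r>1$
the mean value theorem gives $|q^r-1|\le rR^{r-1}|q-1|$. Thus, for every $r>0$,
\[
  |q^r-q^{1/2}|\le|q^r-1|+|q^{1/2}-1|\le(2+rR^{r-1})\,|q-1| .
\]
Square the entries and sum over $i$ and $j$.
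\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:est}]
Apply Proposition~\ref{pro:conc} to
\[
  \phi_1=k_x\otimes k_x\qquad\text{and}\qquad\phi_2=(y-\flam(x))\,k_x,
\]
with values in the Hilbert--Schmidt operators and in $\calH$, respectively. As
$\norm{\phi_1}_{\HS}=\norm{k_x}_{\calH}^2$, Lemma~\ref{lem:kernel} allows
$b=M_\alpha\lambda^{-\alpha/2}$ for $\phi_1$. For $\phi_2$ take
$b=G+\norm{\flam}_\infty$. By Proposition~\ref{pro:approx} and \eqref{eq:V}, with
probability at least $1-2\delta/3$ we have both
\begin{gather}
  \eta:=\norm{B^{-1/2}(A-B)B^{-1/2}}_{\HS}=\norm{\hP\phi_1-P\phi_1}_{\HS}
  \lesssim\lambda^{-\alpha/2}V\le c_0,\label{eq:eta}\\
  \norm{\hP\phi_2-P\phi_2}_{\calH}\lesssim(1+\lambda^{r-\alpha/2})V
  \le V+\lambda^r.\label{eq:noise}
\end{gather}
Work on this event, with $c_0$ so small that \eqref{eq:eta} forces $\eta\le1/2$.
Then $B\preceq2A$, that is,
\begin{equation}\label{eq:equiv}
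  \norm{B^{1/2}A^{-1/2}}=\norm{A^{-1/2}B^{1/2}}\le\sqrt2 .
\end{equation}

For $J_1$, Lemma~\ref{lem:kernel} and Proposition~\ref{pro:approx}, both with
$\gamma=0$, show that every $f\in\calH$ satisfies
\[
  |\inner{P\phi_2,f}_{\calH}|=|\inner{\frho-\flam,B^{-1/2}f}_{L^2}|
  \lesssim\lambda^r\norm{f}_{\calH}.
\]
Thus $\norm{P\phi_2}_{\calH}\lesssim\lambda^r$. Since $B^{-1/2}\zeta=\hP\phi_2$,
the bounds \eqref{eq:equiv} and \eqref{eq:noise} give
$J_1\le\sqrt2\,\norm{\hP\phi_2}_{\calH}\lesssim\lambda^r+V$.

For $J_2$, \eqref{eq:equiv} gives
$\norm{A^{-1/2}(B-A)B^{-1/2}}_{\HS}\le\sqrt2\,\eta$. By
Propositions~\ref{pro:power} and~\ref{pro:approx},
\[
  J_2\le\lambda^r\norm{A^{1/2-r}B^{r-1/2}}\,\norm{B^{1/2-r}\flam}_{\calH}
  \lesssim\lambda^r+(\lambda^r+\lambda)\eta\lesssim\lambda^r+V,
\]
because $\eta\le1/2$ and $\lambda\eta\lesssim\lambda^{1-\alpha/2}V\le V$.

Finally, Lemma~\ref{lem:kernel}, \eqref{eq:equiv} and \eqref{eq:J} yield
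\[
  \norm{\hf-\flam}_\gamma
  \le\sqrt2\,\lambda^{-\gamma/2}\norm{A^{1/2}(\hf-\flam)}_{\calH}
  \lesssim\lambda^{-\gamma/2}(\lambda^r+V).
\]
This proves the proposition, and with it Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:iw} and~\ref{thm:trunc} and
Corollary~\ref{cor:log}}

\begin{proof}[Proof of Theorems~\ref{thm:iw} and~\ref{thm:trunc}]
In each theorem we find fixed $a>0$ and $\alpha\in(0,1]$ with $M_\alpha<\infty$
such that
\begin{equation}\label{eq:check}
  \Lambda\lesssim n\lambda^{2r+1/\beta},\qquad
  \ell^2\lesssim n^{1-a}\lambda^{\alpha+1/\beta}.
\end{equation}
In both theorems $s(2r+1/\beta)\le1$, and the inequality is strict when
$p<\infty$. This gives the first bound. For the second:
\begin{itemize}
\item In Theorem~\ref{thm:iw}, fix $\alpha\in(\alpha_0,\min\{\alpha_1,1\})$. The
last entry of \eqref{eq:n1} has a positive exponent and gives
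$\ell^2\lesssim n\lambda^{\alpha_1+d(\alpha_1)}\le n\lambda^{\alpha_1+1/\beta}$.
Take $a=s(\alpha_1-\alpha)$.
\item In Theorem~\ref{thm:trunc}, the last entry of \eqref{eq:n2} has a positive
exponent and gives $\ell^2\lesssim n^{1-\nu}\lambda^{1+1/\beta}$. Take $\alpha=1$
and $a=\nu$.
\end{itemize}
By \eqref{eq:check}, $V\lesssim\lambda^r\ell$ and
$\lambda^{-\alpha}V^2\lesssim\Lambda n^{-a}\to0$. So there is an $n_0$,
independent of $\delta$, such that \eqref{eq:V} and $D\ge\Lambda$ hold for
$n\ge n_0$. For these $n$, Theorem~\ref{thm:main} gives \eqref{eq:rate}.

Sample sizes $n<n_0$ affect only the constant. For them $1/\lambda$ is bounded,
and so is $1/\delta$ by \eqref{eq:check}. By Markov's inequality,
$\frac1n\sum_iw(x_i)\le2/\delta$ with probability at least $1-\delta/2$. On that
event $\norm{\hf}_{\calH}\le2E\kappa G/(\lambda\delta)\lesssim1$, so
\[
  \norm{\hf-\frho}_\gamma\le\kappa^{1-\gamma}\norm{\hf}_{\calH}
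  +\kappa^{2r-\gamma}\norm{u_\rho}_{L^2}\lesssim1
  \lesssim n^{-s(r-\gamma/2)}\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Fix $\alpha\in(\alpha_0,\min\{\theta,1\})$. Here
$V=\lambda^{\theta/2}\ell$ and $\lambda\to0$. For large $n$ we therefore have
\eqref{eq:V} and $V\le\lambda^r\ell$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}\label{rem:defined}
On the event \eqref{eq:eta} we have $\norm{\hLK}\le t_1+(1+\kappa^2)\eta$, while
$t_1\le\kappa^2-t_2<\kappa^2$. In the two proofs above,
$\eta\lesssim\lambda^{-\alpha/2}V\to0$. Hence, for large $n$,
$\norm{\hLK}\le\kappa^2$ on the whole event, and $\hf$ is defined there even when
$\calI=[0,\kappa^2]$.
\end{remark}

\appendix
\section{Appendix}

The first lemma collects known facts about $B=\LK+\lambda I$ and
$k_x=B^{-1/2}K_x$; compare \cite{FS}.

\begin{lemma}\label{lem:kernel}
For $f\in\calH$ and $\gamma\in[0,1]$, we have
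$\norm{f}_\gamma\le\lambda^{-\gamma/2}\norm{B^{1/2}f}_{\calH}$. Moreover, if
$\alpha\in(0,1]$ and $M_\alpha<\infty$, then
\[
  \norm{k_x}_{\calH}\le M_\alpha\lambda^{-\alpha/2}\quad\rhoTX\text{-a.e.},
  \qquad\int\norm{k_x}_{\calH}^2\dd\rhoTX=\calN(\lambda).
\]
\end{lemma}

\begin{proof}
With $h_j=\inner{f,t_j^{1/2}e_j}_{\calH}$ we have
$\norm{f}_\gamma^2=\sum_jt_j^{1-\gamma}h_j^2$, and
$\lambda^\gamma t_j^{1-\gamma}\le t_j+\lambda$ proves the first claim.
Consequently, for each $f\in\calH$ and a.e.\ $x$,
\[
  |\inner{k_x,f}_{\calH}|=|(B^{-1/2}f)(x)|\le M_\alpha\norm{B^{-1/2}f}_\alpha
  \le M_\alpha\lambda^{-\alpha/2}\norm{f}_{\calH}.
\]
Letting $f$ run over a countable dense subset of $\calH$ proves the second claim.
For the third, take the trace of $P(k_x\otimes k_x)=B^{-1}\LK$.
\end{proof}

The second lemma is the Bernstein inequality of Pinelis and Sakhanenko
\cite{PS}.

\begin{lemma}\label{lem:bernstein}
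Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d.\ in a separable Hilbert space, with
$\mathbb{E}\norm{\xi}^m\le\frac12m!\,\tilde L^{m-2}\tilde\sigma^2$ for all
integers $m\ge2$. For $\delta'\in(0,1)$, with probability at least $1-\delta'$,
\[
  \Bigl\|\frac1n\sum_{i=1}^n\xi_i-\mathbb{E}\xi\Bigr\|
  \le4\Bigl(\frac{\tilde L}n+\frac{\tilde\sigma}{\sqrt n}\Bigr)\log\frac2{\delta'}.
\]
\end{lemma}

\begin{proof}
Proposition~2 of \cite{CDV} is this statement with the moment condition imposed
on $\xi-\mathbb{E}\xi$ and with $2$ in place of $4$. Since
$\mathbb{E}\norm{\xi-\mathbb{E}\xi}^m\le2^m\,\mathbb{E}\norm{\xi}^m$, it applies
with parameters $2\tilde L$ and $2\tilde\sigma$.
\end{proof}

\end{document}
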